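# Stealing the Index but Not the String: Exact Learning of Adversarial and Random Jumbled Indexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a vector of letter counts, a jumbled index of a string $S$ locates a substring of $S$ with those counts, if there is one. Afshar, Amir, Goodrich and Matias showed that such queries do not always suffice to reconstruct $S$. We ask how many queries it takes to *clone* the index instead, that is, to become able to answer every query correctly.

When occurrences are chosen adversarially, we show that the answer is $\Theta(n)$ for binary strings of length $n$, and $\Theta(n^2)$ for every larger fixed alphabet. Our main result is that the quadratic barrier disappears when the index stores one uniformly random occurrence of each vector. In this case, for every string over $\sigma$ letters, $O(\sigma n\lg^3 n+n\lg^4 n)$ queries suffice with high probability. This holds even though repeating a query reveals nothing, and even though the entire index need not determine $S$. We also show that the known $O(n\lg n)$ bound for reconstruction from freshly randomized answers is optimal.

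## 1 Introduction

In ***exact learning***, one tries to identify a hidden object by asking as few questions as possible [4]. Suppose that Bob owns a secret string $S$ and runs a search service for it. A customer submits letter counts, say two `a`'s and one `b`. Bob either points to a place where `aab`, `aba` or `baa` occurs in $S$, or reports that there is none. This is a ***jumbled-index query***. Alice is a customer who would like to go into business for herself, and she may choose each query after seeing the previous answers.

Afshar, Amir, Goodrich and Matias [2], who give the theft of a query service as one motivation for their work, asked whether Alice can reconstruct $S$. They found that it depends on how Bob chooses among several matches. If he draws a fresh random match for every query, then she can. If he chooses adversarially, then there are strings that she can never tell apart.

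This impossibility does not by itself protect Bob, because Alice does not need his string. She needs only a correct answer to every query that her own customers might ask. We therefore study the following question.

> How many queries to a jumbled index does it take to build another correct jumbled index of the same hidden string?

We call this task ***cloning***. It is always possible, since Alice can ask for every entry. However, an index can have $\Theta(n^2)$ entries, while its string has only $n\lg\sigma$ bits, so she may hope to do much better.

Besides adversarial indexes, we consider ***random indexes***, in which one random occurrence of each vector is chosen when the index is built. Like any precomputed table, such an index always gives the same answer to the same query. This defeats the coupon-collecting algorithm of [2], which repeats the same $\sigma$ queries many times.

### 1.1 Related Work

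Skiena and Sundaram [12] introduced adaptive string reconstruction, for substring and subsequence queries. Their bounds were improved in [2] and by Richomme and Rosenfeld [11]. Fici, Prezza and Venturini [8] gave better bounds for compressible strings, for example $O(\sigma g\lg n)$ substring queries for a string with a grammar of size $g$. In all of these papers, the goal is the string itself.

**Adaptive Jumbled-Index Queries.** The closest work to ours is [2]. It shows that yes/no jumbled queries and adversarial jumbled-index (AJI) queries do not permit reconstruction in general. It also shows that $O(\sigma n)$ queries suffice if they may count an end-of-string symbol, and that $O(\sigma+n\lg n)$ freshly randomized (RJI) queries suffice with high probability. We know of no earlier bounds for cloning, or for random answers that are fixed in advance. The distinction between fresh and fixed randomness is analogous to that between ordinary and persistent noise in learning theory [9].

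**Non-adaptive Models.** Acharya *et al.* [1] study reconstruction from the letter counts of all substrings, given with multiplicities. Fici and Lipták [7] characterize when two binary strings have the same set of letter counts. In both settings the complete data is available, whereas our concern is the cost of obtaining it.

**Indexing a Known String.** Binary strings have linear-size yes/no jumbled indexes, by an interval property that we also use [5]. Amir *et al.* [3] give conditional time lower bounds for larger alphabets, and Chan and Lewenstein [6] use additive combinatorics to speed up index construction. The last step of our main algorithm also uses an idea from that area, the counting argument behind Ruzsa's triangle inequality (see [13]).

### 1.2 Our Results

For strings of length $n$ over $\sigma$ letters, we prove the following about adversarial indexes:

- For $\sigma=2$, cloning can be done with $3n$ queries, and it requires $\Omega(n)$.
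- For $\sigma\ge3$, it can be done with $O(\sigma n^2)$ queries, and it requires $\Omega(n^2)$, even for randomized algorithms.

The same bounds hold for learning which vectors occur from yes/no queries. Our most technical results concern random answers:

- For every string, a random index can be cloned with $O(\sigma n\lg^3n+n\lg^4n)$ queries, in polynomial time and with high probability. For fixed $\sigma$, this is optimal up to a polylogarithmic factor.
- Reconstruction from a random index with high probability is impossible, however many queries are allowed.
- Reconstruction from RJI queries with high probability requires $\Omega(n\lg n)$ queries, which matches the algorithm of [2].

Thus, over three letters, carefully chosen answers can force a quadratic number of queries. Yet for each string, almost all of its indexes can be cloned with a near-linear number.

### 1.3 Preliminaries

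We call $0,1,\dots,n$ the ***points*** of $S$, and write $P(i)\in\mathbb Z^\sigma$ for the Parikh vector (the vector of letter counts) of $S[1..i]$. A ***window*** is a pair of points $i<j$. It has length $j-i$ and is an ***occurrence*** of the vector $P(j)-P(i)$. Let $\mu(v)$ be the number of occurrences of $v$, and let $D=D(S)$ be the set of vectors that occur. Note that $|D|\le n(n+1)/2$.

An ***index*** of $S$ is a map $W$ that sends each $v\in D$ to one of its occurrences, and every other vector to False. A query on $v$ returns $W(v)$. An algorithm ***clones*** $W$ if it outputs some index of $S$, not necessarily $W$ itself. An ***adversarial*** index is a worst-case one. In a ***random*** index, the values $W(v)$, for $v\in D$, are independent and uniform among the occurrences of $v$.

Our algorithms store all answers and never repeat a query. We assume that $n$ is known. Otherwise, we first start from the zero vector and add unit vectors for as long as the result can be kept in $D$. Every proper substring can be extended, so this finds $P(n)$ with $\sigma(n+1)$ additional queries, of which $n$ are positive.

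The ***answer graph*** has the points as vertices and the windows returned so far as edges. A window is ***certified*** if its endpoints are in the same component, in which case we can compute its vector by summing along a path. Let $\kappa(v)$ be the current number of certified occurrences of $v$, and call $v$ ***known*** if $\kappa(v)\ge1$. Once every vector of $D$ is known, we obtain a clone by listing one certified occurrence of each known vector.

A query is ***negative*** if it returns False, and ***positive*** otherwise. A positive query is ***redundant*** if the returned window was already certified, and ***merging*** otherwise. Each merging query joins two components, so *there are at most $n$ merging queries in total*.

For a set $V$ of vectors, the primitive $\mathsf{Test}(V)$ queries unknown members of $V$ one at a time. It fails at the first negative answer, and succeeds once all members are known. A query on an unknown vector cannot be redundant, which gives the following.

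**Remark 1.** $\mathsf{Test}(V)$ succeeds if and only if $V\subseteq D$. Apart from merging queries, it makes at most one query, and none if it succeeds.

As in [2], *with high probability* means with probability at least $1-1/n$. We assume throughout that $n$ is sufficiently large, and we use two standard inequalities.

- *McDiarmid's inequality* [10]. Suppose that a function of at most $n$ independent variables changes by $O(1)$ when one variable changes. Then, for fixed $\varepsilon>0$, it is within $\varepsilon n$ of its mean with probability $1-e^{-\Omega(n)}$.
- *Ville's inequality* [14]. A nonnegative supermartingale that starts at $1$ ever reaches $x$ with probability at most $1/x$.

## 2 Adversarial Indexes

In this section we determine the worst-case cost of cloning over every fixed alphabet.

**Theorem 1.** *An adversarial index of a length-$n$ string can be cloned deterministically with $3n$ queries if $\sigma=2$, and with $O(\sigma n^2)$ queries in general. Any randomized algorithm that succeeds with probability $2/3$ requires $\Omega(n)$ queries if $\sigma=2$, and $\Omega(n^2)$ queries if $\sigma\ge3$.*

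For each lower bound, it suffices by averaging to give a family of instances on most of which any deterministic algorithm with too few queries fails. We use only the fact that a clone determines $D$, so the bounds also apply to learning $D$ from yes/no queries.

### 2.1 Binary Strings

**Lemma 1.** *Any index of a binary string can be cloned with $3n$ queries.*

*Proof.* Let $\mathrm{lo}(m)$ and $\mathrm{hi}(m)$ be the least and greatest numbers of `1`'s in a window of length $m$, with $\mathrm{lo}(0)=\mathrm{hi}(0)=0$. Sliding a window shows that every value in between occurs [5], so these functions determine $D$. Each increases by $0$ or $1$ when $m$ increases by $1$, and one call to $\mathsf{Test}$ on a single vector decides which. After these $2n$ calls, we run $\mathsf{Test}(D)$. By Remark 1, we make at most $2n$ negative queries, at most $n$ merging queries, and no others. ∎

Two strings with a common index are indistinguishable in the sense of [2]. Hence, every binary string that AJI queries distinguish from all other strings can be reconstructed with $3n$ of them.

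**Lemma 2.** *Cloning an adversarial index of a binary string requires $\Omega(n)$ queries.*

*Proof.* Let $\mathcal B$ consist of the length-$n$ prefixes of the strings $11(01)^3(10)^3w$, where $w\in\{0110,1001\}^*$. Then $|\mathcal B|\ge2^{n/4-5}$. Define the height of a point to be the number of `1`'s before it minus the number of `0`'s before it.

Point $0$ has height $0$, all other even points have height $2$, and odd points have height $1$ or $3$. A window along which the height rises by $3$ must start at $0$. Thus $D$ determines all the heights, and distinct strings of $\mathcal B$ have distinct sets $D$.

Let the index return leftmost occurrences. Consider a window of length $m\ge14$ that starts at a point $x>13$. One of the triples $\{2,4,6\}$, $\{3,5,7\}$, $\{9,11,13\}$ consists of points with the parity and height of $x$. Beyond point $14$, any three consecutive odd points include both odd heights. So for some $x'$ in that triple, $x'+m$ has the same height as $x+m$, and the same vector occurs at $x'$. Therefore, a query of length at least $14$ has at most $15$ possible answers.

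There are $O(1)$ shorter vectors, so some $2^{n/4-O(\lg n)}$ strings of $\mathcal B$ give identical answers to all of them. On these strings, a deterministic algorithm with $t$ queries has at most $15^t$ outputs, each correct for at most one string. Hence $t=\Omega(n)$. ∎

### 2.2 Strings over Three or More Letters

Every vector of $D$ is a vector of $D\cup\{0\}$ plus a unit vector. Proceeding by increasing length, we can therefore read the whole index with $\sigma(|D|+1)=O(\sigma n^2)$ queries.

For the lower bound, we build a string with two special segments. Swapping two adjacent letters in each of them will create exactly one new vector, namely that of the window between the two swaps. The other segments supply copies of all the other affected windows, and the next lemma tells us how to arrange them.

Let $d$ be a large odd constant, and let $p$ be an odd integer with $|p-d/2|\le1$. Call $r\in\{1,\dots,2d\}$ ***plain*** if $r\bmod d\notin\{0,1,2,3,4,p\}$.

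**Lemma 3.** *If $d$ is large enough, there are signs $s_1,\dots,s_{2d}\in\{+,-\}$ with the following properties.*

*(a) No $r\le d$ has $(s_r,s_{r+d})=(-,+)$, and every non-plain $r\le d$ has $(s_r,s_{r+d})=(+,-)$.*

*(b) Let $1\le g\le 7d/4$, and let $s,s'$ be signs with $(g,s,s')\ne(d,-,+)$. For each parity, there is an $r$ of that parity such that $r$ and $r+g$ are plain and $(s_r,s_{r+g})=(s,s')$.*

*Proof.* Fix the non-plain signs as in (a). For each plain $r\le d$, choose $(s_r,s_{r+d})$ independently and uniformly from the three permitted values.

Fix one requirement of (b). There are at least $d/8-O(1)$ values $r$ of the given parity for which $r$ and $r+g$ are plain. Each residue class modulo $d$ contains $r$ or $r+g$ for at most four of them, so we can select $\Omega(d)$ values that involve pairwise disjoint classes. Each selected value meets the requirement with probability at least $1/9$, independently of the others. The requirement thus fails with probability $e^{-\Omega(d)}$, and there are only $O(d)$ requirements. ∎

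Let $\ell=\lceil n/(4d)\rceil$. The string $S_0$ consists of $2d$ ***segments***, each made of $\ell$ pairs of letters. In odd segments, a pair is `ab` (sign $+$) or `ba` (sign $-$). In even segments, it is `ac` (sign $+$) or `ca` (sign $-$). We assign the signs as follows.

- In segments $1$ and $2$, the first pair has sign $+$ and all others have sign $-$.
- In segments $3$ and $4$, the first pair has sign $-$ and all others have sign $+$.
- In every other segment $r$, all pairs have sign $s_r$.

We shorten the last segment so that the length is exactly $n$. By Lemma 3(a), there is no $r$ for which segment $r$ contains a $-$ pair and segment $r+d$ contains a $+$ pair.

The ***midpoint*** of a pair is the point between its two letters, and it inherits the sign of the pair. Changing a sign changes $P$ only at that midpoint. The number of `a`'s before a point, minus the number of other letters before it, equals $\pm1$ at a midpoint of sign $\pm$ and equals $0$ elsewhere.

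For $1\le i<\ell$ and $1<j\le\ell$, obtain $S_{ij}$ from $S_0$ by changing pair $i$ of segment $p$ to $-$, and pair $j$ of segment $p+d$ to $+$. Call the window between these two midpoints ***special***, and let $v_{ij}$ be its vector in $S_{ij}$.

**Lemma 4.** *The vectors $v_{ij}$ are distinct, and none occurs in $S_0$.*

*Proof.* Let $M=\ell(d-1)/2$. The vector $v_{ij}$ counts $M+\ell-i$ letters `b` and $M+j-1$ letters `c`, so it determines $(i,j)$. Both counts lie strictly between $M$ and $M+\ell$, which are consecutive multiples of $\ell$.

The number of `a`'s in $v_{ij}$ exceeds the number of other letters by $2$. An occurrence must therefore run from a $-$ midpoint in some segment $r$ to a $+$ midpoint in some segment $r+g$. If $g$ is even, then its number of `b`'s or its number of `c`'s is $\ell g/2$, a multiple of $\ell$, which is impossible. If $g$ is odd, then both numbers lie in $[\ell(g-1)/2,\ \ell(g+1)/2)$, which forces $g=d$. But $S_0$ has no such window. ∎

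Call a window ***safe*** if neither endpoint is a midpoint in segment $p$ or $p+d$. A safe window has the same vector in all of our strings.

**Lemma 5.** *Every window of $S_0$, and every non-special window of $S_{ij}$, has the same vector as some safe window.*

*Proof.* Assign each point $x\ge1$ to the segment containing the $x$th letter, and assign point $0$ to segment $1$. Consider an unsafe window from segment $r$ to segment $r+g$. Its vector depends only on $g$, the parity of $r$, the offsets of the endpoints within their segments, and the signs of those endpoints that are midpoints.

Suppose that $g\ge1$. One of the two segments is $p$ or $p+d$, so $g\le7d/4$. If $g=d$, then the segments are exactly $p$ and $p+d$, and only the special window runs from a $-$ midpoint to a $+$ midpoint. In every other case, we can give signs to the endpoints that are not midpoints so that Lemma 3(b) applies. It provides two plain segments in which the same offsets give the same vector.

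Suppose that $g=0$. Unless the endpoints are midpoints of opposite signs, the vector occurs inside a plain segment of suitable parity and sign, which exists by Lemma 3(b). If they are midpoints of opposite signs, then the vector depends only on the parity of $r$, the two signs, and the length. It then occurs inside one of the segments $1,\dots,4$, starting at the first midpoint. ∎

*Proof of Theorem 1.* Only the quadratic lower bound remains. By Lemma 5, $S_0$ has an index $W_0$ that uses only safe windows. By Lemmas 4 and 5, we obtain an index $W_{ij}$ of $S_{ij}$ by changing the single entry $W_0(v_{ij})$ from False to the special window.

We finish with the standard argument for membership queries [4]. Run a deterministic algorithm for $t$ queries on $W_0$. It behaves identically on every $W_{ij}$ for which it does not query $v_{ij}$, and its output is correct for at most one of these. So it succeeds on at most $t+1$ of the $(\ell-1)^2=\Omega(n^2)$ instances. ∎

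Each $S_{ij}$ is a concatenation of $O(1)$ strings of period $2$, so it has a grammar of size $O(\lg n)$. By [8], the same strings can be reconstructed with just $O(\lg^2n)$ substring queries.

## 3 Random Indexes

We now let $S$ be any fixed string and let $W$ be a random index of $S$. Probabilities are taken over $W$ and the algorithm's coins. This section proves our main theorem.

**Theorem 2.** *For every length-$n$ string over $\sigma$ letters, we can clone a random index in polynomial time using*
$$O(\sigma n\lg^3n+n\lg^4n)$$
*queries, with high probability.*

At least $\Omega(n/\lg n)$ queries are necessary, because a query has at most $n+1$ possible answers and the family $\mathcal B$ of Lemma 2 yields $2^{\Omega(n)}$ different sets $D$.

We first show that Theorem 2 cannot be obtained by reconstructing $S$. We then develop the algorithm in stages. It finds short lists of candidates for the Parikh vectors of all prefixes, up to a common translation, and uses them to grow a component of linear size. Finally, it shows that the windows avoiding this component have few possible vectors, and queries all of them.

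### 3.1 Limits on Reconstruction

**Theorem 3.** *For every large even $n$, there are distinct binary strings $S,S'$ of length $n$ with the following properties.*

*(a) Given an entire random index, any reconstruction algorithm errs with probability $\Omega(1)$ on one of them.*

*(b) Distinguishing them with high probability requires $\Omega(n\lg n)$ RJI queries.*

*Proof.* In a string from $\{01,10\}^{n/2}$, the number of `1`'s in a window minus the number of `0`'s is $\pm1$ for odd lengths, and is $0$ or $\pm2$ for even lengths. Call the corresponding vectors admissible. There are at most $3n$ of them.

Choose such a string uniformly, and fix an admissible vector of length at most $2n/3$. At least $n/6-1$ windows of this length start at odd points, and each is an occurrence with probability at least $1/4$. Changing one pair affects at most two windows of this length. By McDiarmid's inequality and a union bound, there is a string $S$ in which each of these vectors occurs at least $n/30$ times.

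Obtain $S'$ by reversing a central pair of $S$. Only windows of length at most $n/2+1$ are affected, and at most two of each length. So, for each vector, the uniform distributions on its occurrences in $S$ and in $S'$ are within total variation distance $60/n$.

The two random indexes can therefore be coupled to coincide with probability at least $(1-60/n)^{3n}=\Omega(1)$, which proves (a). Likewise, the answers to $t$ adaptive RJI queries can be coupled to coincide with probability at least $(1-60/n)^t$. For the error to be at most $1/n$ on both strings, this quantity must be at most $2/n$, which proves (b). ∎

### 3.2 Evidence from Redundant Answers

Let $\lambda=\lceil5\lg n\rceil$. Conditioned on the history of the algorithm, the answer to a new query on $v\in D$ is uniform among its $\mu(v)$ occurrences.

A redundant answer certifies no new window, but it suggests that $v$ has no uncertified occurrence. To measure this, give a redundant query on $v$ the ***weight*** $1/\kappa(v)$, evaluated when the query is asked. All other queries have weight $0$.

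**Lemma 6.** *Fix a point $j$, a stopping time, and a set $Y$ of points determined at that time. Call a later query* relevant *if, when it is asked, its vector has an uncertified occurrence joining $j$ to a point of $Y$. Call it a* hit *if it returns such an occurrence. With probability at least $1-2^{-\lambda}$, at all later times,*
$$\text{total weight of the relevant queries}\ <\ 2(\lambda+\text{number of hits}).$$

*Proof.* Start with $Z=1$. Halve $Z$ at each hit, and multiply it by $1+w/2$ at each redundant relevant query of weight $w$. A relevant query on $v$ is a hit with probability at least $1/\mu(v)$, and is redundant with probability $\kappa(v)/\mu(v)$. The expected relative change of $Z$ is thus at most
$$\frac{\kappa(v)}{\mu(v)}\cdot\frac1{2\kappa(v)}-\frac1{2\mu(v)}=0,$$
where the first term is absent if $\kappa(v)=0$. So $Z$ is a supermartingale.

Since $1+x\ge2^x$ on $[0,1]$, we have $\lg Z\ge s/2-h$, where $s$ is the total weight and $h$ is the number of hits. By Ville's inequality, $\lg Z<\lambda$ at all times with probability at least $1-2^{-\lambda}$. ∎

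We also need a standard bound in the opposite direction.

**Lemma 7.** *Let $Y_1,Y_2,\ldots\in[0,1]$ be random variables, and let $y_t$ be the mean of $Y_t$ conditioned on the past. With probability at least $1-e^{-\lambda}$, for all $t$,*
$$y_1+\dots+y_t\le2(Y_1+\dots+Y_t+\lambda).$$

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{u\le t}(y_u/2-Y_u)$ is a supermartingale. Apply Ville's inequality. ∎

### 3.3 Short Lists for All Prefixes

Our main subroutine, $\mathsf{Trace}$, extends candidates one letter at a time, as in [12]. Since we cannot expect to identify the next letter, it keeps every candidate that it is unable to refute.

Let $X$ be a largest component at the start of a call, and let $k=|X|$. The set $X$ stays fixed during the call, and $C$ denotes the current component containing it. Fix $x_0\in X$ and put $P_X(i)=P(i)-P(x_0)$, which we can compute for all $i\in C$.

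A ***guess*** for a point $j$ is a vector $z\in\mathbb Z^\sigma$ with coordinate sum $j-x_0$. The ***true guess*** is $P_X(j)$. Write $\langle v\rangle$ for whichever of $v,-v$ has positive coordinate sum. For a guess $z$ for a point $j\notin X$, define
$$T(z)=\{\langle z-P_X(i)\rangle: i\in X\}.$$
If $z$ is true, these are the vectors of the windows between $j$ and $X$. Each member of $T(z)$ arises from at most two points $i$, since its length is $|j-i|$.

Let $F(z)$ be the set of members of $T(z)$ that have not yet been queried. We call the queries of Step 2(b) below ***probes***. Let $\mathrm{score}(z)$ be the total weight of the probes made on members of $T(z)$ during the current call. This includes probes made while examining other guesses, and it is this sharing that keeps the number of probes small.

> **Algorithm $\mathsf{Trace}$.** *Abort as soon as some component has more than $2k$ points.*
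>
> 1. Set $L_i=\{P_X(i)\}$ for $i\in X$, and $L_j=\emptyset$ for $j\notin X$.
> 2. Process the points $j\notin X$ in the order $x_0+1,\dots,n$, and then $x_0-1,\dots,0$. The candidates for $j$ are the members of $L_{j-1}$ plus a unit vector if $j>x_0$, and the members of $L_{j+1}$ minus a unit vector if $j<x_0$. For each candidate $z$:
>    - (a) If $\mathsf{Test}(T(z))$ fails, go to the next candidate.
>    - (b) While $\mathrm{score}(z)<2\lambda$ and $|F(z)|>k/8$, query a uniformly random member of $F(z)$.
>    - (c) Add $z$ to $L_j$ if $\mathrm{score}(z)<2\lambda$, or if $j\in C$ and $z=P_X(j)$.

For a set $R$ of vectors, write $\pm R=R\cup(-R)$. Say that a guess $z$ is ***$\alpha$-covered by $R$*** if $z-P_X(i)\in\pm R$ for at least $\alpha k$ points $i\in X$. A point $i$ and a member of $\pm R$ together determine $z$. Hence, over all points $j$ together,

$$\text{at most } 2|R|/\alpha \text{ guesses are $\alpha$-covered by } R. \tag{1}$$

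The next three lemmas apply to every call, whether or not it aborts.

**Lemma 8.** *At the end of a call, let $Q$ be the set of all vectors that have ever received a positive answer. Every listed guess for a point outside $C$ is $\frac34$-covered by $Q$. The lists have total size at most $n+1+3|Q|$, and the call makes $O(\sigma(n+|Q|))$ negative queries.*

*Proof.* Suppose that $z$ is listed because its score is below $2\lambda$. Then $T(z)\subseteq D$ and $|F(z)|\le k/8$. The members of $F(z)$ account for at most $k/4$ points of $X$, so $z$ is $\frac34$-covered by $Q$. Every other listed guess is the true guess for a point of $C$. The size bound now follows from (1).

Each list entry generates $O(\sigma)$ candidates, and each candidate causes at most one negative query. ∎

**Lemma 9.** *With probability $1-O(n^{-3})$, every list completed during a call contains the true guess.*

*Proof.* Apply Lemma 6 to every $j\notin X$, with $Y=X$, from the start of the call. By induction along the processing order, the true guess $z$ for $j$ is a candidate, and it passes Step 2(a).

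If $j\in C$ at Step 2(c), then $z$ is listed. Otherwise, no window between $j$ and $X$ is certified. Then there has been no hit, and every probe on $T(z)$ was relevant. So $\mathrm{score}(z)<2\lambda$, and again $z$ is listed. ∎

**Lemma 10.** *With probability $1-O(n^{-3})$, a call makes $O(n\lambda)$ probes.*

*Proof.* Let the $t$th probe be drawn from the uniform distribution $\pi_t$ on a set $F_t$. Then $|F_t|>k/8$, and every $v\in F_t$ is known, by Step 2(a). Put $\omega_t(v)=\sum_{u<t}\pi_u(v)$.

A probe on $v$ has expected weight $\frac{\kappa(v)}{\mu(v)}\cdot\frac1{\kappa(v)}=\frac1{\mu(v)}$. So for a fixed guess $z$ with $T(z)\subseteq D$, the $t$th probe increases $\mathrm{score}(z)$ by $\sum_{v\in T(z)}\pi_t(v)/\mu(v)$ in conditional expectation. There are at most $n(n+1)$ such guesses, because $\langle z\rangle\in T(z)$. By Lemma 7 and a union bound, with probability $1-O(n^{-3})$, all of them satisfy
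$$\sum_{v\in T(z)}\frac{\omega_t(v)}{\mu(v)}\le2(\mathrm{score}(z)+\lambda)$$
just before every probe $t$.

The guess being examined at probe $t$ has score below $2\lambda$, so $\sum_{v\in F_t}\omega_t(v)/\mu(v)<6\lambda$. Hence at least half of the vectors $v\in F_t$ satisfy

$$\omega_t(v)\le\frac{12\lambda\,\mu(v)}{|F_t|}\le\frac{96\lambda\,\mu(v)}{k}. \tag{2}$$

At probe $t$, call $v\in F_t$ *loose* if $\mu(v)>2\kappa(v)$, and *light* if $\omega_t(v)\le192\lambda\kappa(v)/k$. A vector satisfying (2) is loose or light, so each probe falls into one of two cases.

1. **At least a quarter of $F_t$ is loose.** A query on a loose vector is merging with probability more than $1/2$, so this probe is merging with probability at least $1/8$. There are at most $n$ merging queries. By Lemma 7, with probability at least $1-e^{-\lambda}$, there are at most $16(n+\lambda)$ such probes.

2. **At least a quarter of $F_t$ is light.** Charge $\pi_t(v)$ to each light $v$, for a total of at least $1/4$. Let $\kappa^*(v)$ be the value of $\kappa(v)$ just before the last probe of the call. If $v$ is charged for the last time at probe $t$, then its total charge is at most
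$$\omega_t(v)+\pi_t(v)\le\frac{192\lambda\kappa^*(v)+8}{k}\le\frac{200\lambda\kappa^*(v)}{k}.$$
Before the last probe, every component has at most $2k$ points, so $\sum_v\kappa^*(v)\le(n+1)k$. The charges thus add up to at most $200\lambda(n+1)$, and there are at most $800\lambda(n+1)$ such probes. ∎

The bound of Lemma 8 grows with the queries of earlier calls. We can remove this dependence if we accept losing a few true guesses. After a call that does not abort, the operation $\mathsf{Prune}$ makes no queries and does the following.

- For $j\in C$, it replaces $L_j$ by $\{P_X(j)\}$.
- For $j\notin C$, it deletes each $z\in L_j$ for which the queries on $T(z)$, since the very start of the algorithm, have total weight at least $4\lambda$.

**Lemma 11.** *After $\mathsf{Prune}$, the lists have total size $O(n\lambda)$. With probability $1-O(n^{-3})$, it deletes at most $2n/\lambda$ true guesses.*

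*Proof.* Let $Q^*\subseteq Q$ consist of the vectors whose query had weight at most $32\lambda/k$. At most $n$ of these queries were merging, and the others were on vectors with $\kappa(v)\ge k/(32\lambda)$. Since $\sum_v\kappa(v)\le(n+1)k$, we have $|Q^*|=O(n\lambda)$.

Let $z$ be a surviving guess for a point outside $C$. Fewer than $k/8$ members of $T(z)$ lie in $Q\setminus Q^*$, and they account for fewer than $k/4$ points of $X$. By Lemma 8, $z$ is $\frac12$-covered by $Q^*$. The size bound follows from (1).

Next, apply Lemma 6 to each $j$, from the start of the algorithm, with $Y$ the set of all other points. A hit is then a merging answer with endpoint $j$, so at most $2n/\lambda$ points have more than $\lambda$ hits. For any other point $j\notin C$, all queries ever made on $T(P_X(j))$ were relevant, so their total weight is below $4\lambda$. ∎

### 3.4 Growing a Large Component

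The lists let us query the vector of a window of our choice, by trying all pairs of guesses for its endpoints. We do this for one random window of each length. The next lemma shows that this is enough, even if some lengths are missed.

**Lemma 12.** *For $m=1,\dots,n$, let $w_m$ be an independent, uniformly random window of length $m$. Let $\eta=1/400$. There is a constant $\delta>0$ such that, with probability $1-e^{-\Omega(n)}$, every graph on the points formed by at least $(1-\eta)n$ of these windows has a component of size at least $\delta n$.*

*Proof.* A point in $[n/3,2n/3]$ can be an endpoint of $w_m$ only if $m\le2n/3$, and then with probability at most $6/n$. It is therefore an endpoint of no $w_m$ with probability at least $e^{-4}-o(1)$. As $e^{-4}/3>1/200$, McDiarmid's inequality shows that at least $n/200$ points are isolated, with probability $1-e^{-\Omega(n)}$.

Let $r$ be a large integer constant, and put $\delta=1/r$ and $h=\lceil(1-\eta)n\rceil$. Call an $r$-coloring of the points *balanced* if at most $4n^2/r$ windows are monochromatic. Let $N$ count the pairs consisting of a set $M$ of $h$ lengths and a balanced coloring in which $w_m$ is monochromatic for all $m\in M$.

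Fix $M$ and a balanced coloring, and let $a_m$ be its number of monochromatic windows of length $m$. By the AM–GM inequality and $h!\ge(h/e)^h$, this pair is counted with probability
$$\prod_{m\in M}\frac{a_m}{n+1-m}\le\frac1{h!}\left(\frac{4n^2}{rh}\right)^h\le\left(\frac{12}{r}\right)^h.$$
Thus $\mathbb E[N]\le2^nr^{n+1}(12/r)^h\le24^nr^{1+n/400}$.

Now suppose that at least $n/200$ points are isolated, and that some $h$ of the windows form a graph whose components all have size below $\delta n$. Color these components independently and uniformly. The expected number of monochromatic windows is at most
$$\frac{(n+1)\delta n}{2}+\frac{n(n+1)}{2r}\le\frac{2n^2}{r},$$
so at least half of these colorings are balanced. There are at least $n/200$ components, and hence $N\ge r^{n/200}/2$.

By Markov's inequality, this has probability at most $2r\cdot24^nr^{-n/400}$, which is $e^{-\Omega(n)}$ for large enough $r$. ∎

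The operation $\mathsf{Sample}$ follows $\mathsf{Prune}$ and uses a sufficiently large constant $B$. For each $m=1,\dots,n$, it independently draws a uniformly random window $u_m$ of length $m$, with endpoints $i<j$. If $|L_i|,|L_j|\le B\lambda$, it queries $z'-z$ for all $z\in L_i$ and $z'\in L_j$. This takes $O(n\lambda^2)$ queries.

**Lemma 13.** *Except with probability $e^{-\Omega(n)}$, if all but $2n/\lambda$ of the pruned lists contain their true guess, then after $\mathsf{Sample}$ some component has at least $\delta n$ points.*

*Proof.* Let $w_m$ be the occurrence that $W$ stores for the vector of $u_m$, whether or not we query it. A given length-$m$ window with vector $v$ equals $w_m$ with probability
$$\frac{\mu(v)}{n+1-m}\cdot\frac1{\mu(v)}=\frac1{n+1-m}.$$
Different lengths involve different entries of $W$. So, without any conditioning on the earlier queries, the windows $w_m$ are independent and uniform. The conclusion of Lemma 12 therefore fails for them with probability $e^{-\Omega(n)}$.

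Call a point *bad* if its list has more than $B\lambda$ entries or lacks the true guess. By Lemma 11 and the hypothesis, for large $B$ there are at most $\eta^2n/18$ bad points. The windows $u_m$ are drawn after the lists are fixed. For $m\le(1-\eta/3)n$, the window $u_m$ thus has a bad endpoint with probability at most $(\eta^2n/9)/(\eta n/3)=\eta/3$.

By McDiarmid's inequality, with probability $1-e^{-\Omega(n)}$, at least $(1-\eta)n$ of the windows $u_m$ have no bad endpoint. For each of them, the true vector has been queried, so $w_m$ is an edge of the answer graph. Lemma 12 covers every set of that many windows, which completes the proof. ∎

### 3.5 Completing the Clone

We can now state the full algorithm. The number of queries in each step, as established below, is shown in parentheses.

> **Algorithm $\mathsf{Clone}$.**
>
> 1. Call $\mathsf{Trace}$ until a call does not abort. $\quad(O(\sigma n\lambda^3))$
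> 2. Run $\mathsf{Prune}$ and then $\mathsf{Sample}$. $\quad(O(n\lambda^2))$
> 3. Again call $\mathsf{Trace}$ until a call does not abort. Fix $X$, $k$, $C$, $Q$ and the lists as they are at the end of that call. $\quad(O(\sigma n\lambda^2))$
> 4. For every $j\notin C$ and $z\in L_j$, run $\mathsf{Test}(\{\langle z-P_X(i)\rangle:i\in C\})$. $\quad(O(n\lambda^2))$
> 5. Query every vector of positive coordinate sum that equals $q'-q$ for at least $k/2$ ordered pairs $q,q'\in\pm Q$. $\quad(O(n\lambda^4))$
> 6. Output one certified occurrence of each known vector.

*Proof of Theorem 2.* Each aborted call more than doubles the size of the largest component, so there are at most $\lg(n+1)+2$ calls to $\mathsf{Trace}$. By a union bound, with probability $1-O(n^{-3}\lg n)$, the conclusions of Lemmas 9 and 10 hold in all calls, and so do those of Lemmas 11 and 13. Assume that they do. Then every call in Step 3 has $k\ge\delta n$, so that step makes $O(1)$ calls.

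*Correctness.* We show that the vector of every window is known at the end.

A window with both endpoints in $C$ is certified. If a window has exactly one endpoint $j\notin C$, then $L_j$ contains the true guess. The corresponding test in Step 4 succeeds, and so the vector of the window becomes known.

Finally, let $j<j'$ both lie outside $C$. By Lemmas 8 and 9, their true guesses are both $\frac34$-covered by $Q$. So at least $k/2$ points $i\in X$ satisfy both
$$q=P(j)-P(i)\in\pm Q\qquad\text{and}\qquad q'=P(j')-P(i)\in\pm Q.$$
Different points $i$ give different pairs $(q,q')$, and each pair has $q'-q=P(j')-P(j)$. Step 5 therefore includes this vector.

*Query complexity.* Each positive query in Steps 1–3 is a merging query, a probe, or a query of $\mathsf{Sample}$. By Lemma 10, $|Q|=O(n\lambda^2)$. By Lemma 8, each call to $\mathsf{Trace}$ then makes $O(\sigma n\lambda^2)$ negative queries, which gives the bounds for Steps 1 and 3.

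Apart from merging queries, Step 4 makes at most one query per list entry, and there are $O(n\lambda^2)$ entries. In Step 5 there are $4|Q|^2$ ordered pairs, and each queried vector accounts for at least $k/2$ of them. That step therefore makes at most $8|Q|^2/k=O(n\lambda^4)$ queries.

The total is $O(\sigma n\lg^3n+n\lg^4n)$. All sets involved have polynomial size, and all weights and scores can be computed from the answers received, so the running time is polynomial. ∎

## 4 Conclusion and Open Questions

We have shown that a jumbled index which conceals its string may still be cheap to copy. Over two letters, a linear number of queries always suffices. Over three or more letters, adversarial answers can force a quadratic number, while random answers can force only a near-linear number, even when they are fixed in advance.

Two gaps remain. For random indexes, we did not optimize the logarithmic factors, and we do not know whether $O(n\lg n)$ queries suffice over a fixed alphabet. For adversarial indexes, our bounds are tight for every fixed $\sigma$, but we do not know whether the factor $\sigma$ in $O(\sigma n^2)$ is necessary when the alphabet grows.

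It would also be interesting to know which individual strings admit an index that is expensive to clone, and whether the owner of a string can find such an index efficiently.
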